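# Entanglement Among Users Improves Error Exponents in Privacy-Preserving Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Nam, and Lee showed that, under measurement local differential privacy (MLDP), users who are separately entangled with a server achieve the same error exponents as users who send locally private quantum states. They asked whether entanglement shared across users can do better. We show that it can, without weakening the privacy constraint.

Our main result concerns tests between any two distributions on a finite alphabet, at any privacy level $\epsilon>0$. Whenever quantum messages outperform classical ones in the Stein or Chernoff exponent, one additional Bell pair between two users outperforms quantum messages of every dimension. For these tests, independent quantum messages are therefore optimal only when classical messages are.

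For the smoothed point-mass hypotheses of the original question, on any alphabet of size $v\ge3$, we prove strict improvement in two regimes. For point masses and small $\epsilon$, pairs of users improve the symmetric exponent. For weak signals and every $\epsilon$, we determine both exponents to leading order and show that no bounded group size attains them. Finally, for a family of weakly biased product distributions in high dimension, the gain over quantum messages is at least of order $e^\epsilon/\epsilon$ for large $\epsilon$.

## I. Introduction

In local differential privacy (LDP) [1], a server learns about a population from reports that the users have randomized themselves. For hypothesis testing, the price of this randomization is measured by the error exponent per user, and the best exponent at a given privacy level is called the privacy–utility tradeoff (PUT).

Quantum local differential privacy (QLDP) [3, 4] allows each report to be a quantum state, prepared by a classical-to-quantum (CQ) channel. Nam, Park, Lee, and Bae [5] found hypotheses for which this improves the PUT. Yoshida [6] computed the improvement for these hypotheses in the high-privacy limit, where it is a factor between $3/2$ and $2$.

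Jung, Nam, and Lee [7] replaced quantum reports by classical messages assisted by user–server entanglement. Their privacy notion, MLDP, holds for every shared state, including one prepared by a dishonest server. They proved that their model has the same PUTs as QLDP, and asked whether multipartite entanglement across the users and the server improves the exponents further.

Correlations among users are known to help under other privacy requirements. Examples are sensor networks that verify their shared state [8] and classical noise whose correlations are hidden from the server [10]; see [9] for differential privacy in sensor networks. MLDP permits neither verification nor secrecy to be assumed. Each user must remain private even if all other parties collude and choose the state.

We answer the question affirmatively. The construction starts from a QLDP channel written with real matrices. Conjugating its outputs by $\sqrt{I+B}$, with $B$ Hermitian and purely imaginary, preserves both their traces and their privacy. Entangled users can apply such filters in superposition. For two users, we show that the first-order effect on every Stein and Chernoff exponent has a favorable sign, and that the gain has a dimension-independent lower bound unless the outputs nearly commute. Nearly commuting outputs can in turn be replaced by classical ones.

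Several ingredients have precedents. Entangled inputs help to distinguish particular pairs of channels [11], and the channel relative entropy is not additive [12]. The new point here is a gain that applies to every noncommuting mechanism and survives optimization over all private mechanisms. The correlation $\sigma_2\otimes\sigma_2$, which real local observables cannot detect, is familiar from real quantum theory [13]. Our weak-signal protocol adapts the use of squeezing in noisy metrology [14, 15]. Its converse is a form of the right-logarithmic-derivative (RLD) bound for channels [16], obtained through Matsumoto's reverse test [17]. Yoshida [4] used RLD information to compare QLDP with classical mechanisms.

Sec. II fixes the testing problems and recalls standard tools. Sec. III defines protocols with entangled users, and Sec. IV states the results. Sec. V gives the constructions and proofs, with supporting lemmas proved in the appendices. Sec. VI lists what remains open.

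## II. Hypothesis-Testing Framework and Preliminaries

### A. Notation

Input alphabets and shared quantum systems are finite, and logarithms are natural. Throughout,
$$\lambda:=e^\epsilon,\qquad \beta:=\frac{\lambda}{\lambda-1}.$$
We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. A matrix is *real* or *imaginary* if all its entries are. For operators $X_x$ and a signed measure $P$, put $X_P:=\sum_xP(x)X_x$.

For states $\rho,\sigma$, let $D(\rho\|\sigma)$ be the relative entropy, and let
$$F_s(\rho,\sigma):=\operatorname{Tr}\rho^s\sigma^{1-s},\qquad C(\rho,\sigma):=-\log\min_{0\le s\le1}F_s(\rho,\sigma).$$

### B. Hypothesis-Testing Scenarios

The users' inputs are independent samples from one distribution. In *asymmetric* testing, the server distinguishes a finite family $\{P^h\}$ from an alternative $P^0$. In *symmetric* testing, it identifies $h$. If it receives independent copies of a state $\omega_P$, the error exponents per copy are [7, Sec. II]
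$$A=\min_hD(\omega_{P^h}\|\omega_{P^0}),\qquad S=\min_{h\ne k}C(\omega_{P^h},\omega_{P^k}).\tag{1}$$

A problem is *binary* if it involves only two distributions. We also consider two families with signal strength $\eta\in(0,1]$ and uniform $P^0$:

- *Smoothed point masses* [5–7]: $P^{\eta,h}(x)=\eta\delta_{h,x}+(1-\eta)/v$ for $x,h\in[v]$.
- *One biased attribute:* $P^{\eta,h}(x)=2^{-d}(1+\eta x_h)$ for $x\in\{\pm1\}^d$ and $h\in[d]$.

### C. Privacy-Preserving Hypothesis Testing Based on CQ Channels

A CQ channel is $\epsilon$-QLDP if $Q_x\le\lambda Q_{x'}$ for all $x,x'$. For $E\in\{A,S\}$, let $E(Q)$ be the exponent (1) with $\omega_P=Q_P$. Its supremum over all $\epsilon$-QLDP channels is $E^{\rm CQ}$, and its supremum over classical ones is $E^{\rm C}$. A subscript $\eta$ indicates the signal strength.

For smoothed point masses with fixed $v$ and $\eta$, Yoshida [6] proved that, as $\epsilon\to0$,
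$$A_\eta^{\rm CQ}\sim\frac{v-1}{4v}\eta^2\epsilon^2,\qquad S_\eta^{\rm CQ}\sim\frac18\eta^2\epsilon^2.\tag{2}$$

Every QLDP channel may be taken real. Indeed, $\frac12(Q_x\oplus\overline{Q_x})$ is real in a basis independent of $x$, and it has the same privacy level, exponents, and commuting pairs. Restricting to the common support, we also take the outputs to be positive definite.

### D. Standard Estimates

The Bogoliubov–Kubo–Mori quadratic form is
$$\mathcal B_\tau(X):=\int_0^\infty\operatorname{Tr}\big[(X(\tau+t)^{-1})^2\big]\,dt.$$
As a function of $\tau$, it is convex [18], nonincreasing, and homogeneous of degree $-1$. It satisfies [19]
$$D(\rho\|\sigma)=\int_0^1(1-u)\,\mathcal B_{\sigma+u(\rho-\sigma)}(\rho-\sigma)\,du.\tag{3}$$
The Golden–Thompson inequality and the Gibbs variational principle give, for every state $\xi$,
$$C(\rho,\sigma)\le\max\{D(\xi\|\rho),D(\xi\|\sigma)\}.\tag{4}$$
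Taking $\xi=(\rho+\sigma)/2$, we find that $\rho,\sigma\ge\varrho\tau$ implies
$$D(\rho\|\sigma)\le\frac{\mathcal B_\tau(\rho-\sigma)}{2\varrho},\qquad C(\rho,\sigma)\le\frac{\mathcal B_\tau(\rho-\sigma)}{8\varrho}.\tag{5}$$
Finally, the logarithmic mean dominates the geometric mean. Hence, for Hermitian $X$,
$$\mathcal B_\tau(\tau^{1/2}X\tau^{1/2})\le\operatorname{Tr}\big[(\tau^{1/2}X)^2\big]=\operatorname{Tr}\tau X^2-\tfrac12\|[X,\tau^{1/2}]\|_2^2.\tag{6}$$

## III. Privacy-Preserving Hypothesis Testing with Entangled Users

**Definition 1.** An *$N$-user protocol* $\Gamma$ consists of an input-independent state, shared by $N$ users and the server, and POVMs $\{\Lambda^i_{y|x}\}_y$ satisfying
$$\Lambda^i_{y|x}\le\lambda\Lambda^i_{y|x'}\qquad\text{for all }i,y,x,x'.\tag{7}$$
User $i$ applies the POVM selected by their input and sends the outcome to the server. There is no other communication.

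Condition (7) is exactly $\epsilon$-MLDP [7, Prop. 1]. The adversary's auxiliary system in that definition is arbitrary, so it may include all the other users.

Let $\omega_P(\Gamma)$ be the joint state of the messages and the server's system when the inputs are drawn independently from $P$. Let $E(\Gamma)$ be the corresponding exponent (1). Running $\Gamma$ independently on groups of $N$ users gives the exponent $E(\Gamma)/N$ per user. We define
$$E^{(N)}:=\sup_\Gamma\frac{E(\Gamma)}N,\qquad E^{\rm ME}:=\sup_NE^{(N)}.$$
By [7, Prop. 2], $E^{(1)}=E^{\rm CQ}$. The question of [7] is whether $E^{\rm ME}$ can exceed $E^{\rm CQ}$.

## IV. Summary of Main Results

The first theorem holds at every privacy level and every signal strength.

**Theorem 1.** *Let $\epsilon>0$ and $E\in\{A,S\}$.*

*(a) Let $Q$ be an $\epsilon$-QLDP channel for which none of the pairs of states compared in (1) commutes. Then $E^{(2)}>E(Q)$.*

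*(b) For every binary problem,*
$$E^{\rm CQ}>E^{\rm C}\quad\Longrightarrow\quad E^{(2)}>E^{\rm CQ}.$$
*Besides their separate entanglement with the server, the two users need to share only one Bell pair. Consequently, for binary problems, $E^{\rm ME}>E^{\rm C}$ implies $E^{\rm ME}>E^{\rm CQ}$.*

Part (a) shows that, for all $v\ge3$, $\eta$, and $\epsilon$, pairs of users exceed the symmetric exponent of the Radon–Hurwitz mechanisms used in [6, 7]. Example 2 shows that $E^{\rm ME}>E^{\rm C}$ does occur for a binary problem at every $\epsilon$.

The next two theorems compare entangled users with the supremum over all channels for the hypotheses of [7].

**Theorem 2.** *Consider point masses ($\eta=1$) on an alphabet of size $v\ge3$. There is $\epsilon_0(v)>0$ such that $S_1^{(2)}>S_1^{\rm CQ}$ whenever $0<\epsilon<\epsilon_0(v)$.*

For $v\ge3$, let $c_v$ be the unique solution in $(0,1)$ of
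$$(v-3+c)\tanh(\epsilon/2)=\sqrt{v(v-2)(1-c^2)},$$
and put
$$W_v:=\frac{v(1+c_v)}{4\sinh^2(\epsilon/2)},\qquad\chi_v:=\frac{v-1}{1+W_v}.$$

**Theorem 3.** *Consider smoothed point masses with $v\ge3$.*

*(a) For every $\epsilon>0$,*
$$\lim_{\eta\to0}\frac{A_\eta^{\rm ME}}{\eta^2}=\frac{\chi_v}2,\qquad\lim_{\eta\to0}\frac{S_\eta^{\rm ME}}{\eta^2}=\frac{v\chi_v}{4(v-1)}.$$

*(b) For every $\epsilon>0$, every fixed $N$, and $E\in\{A,S\}$, the quantity $\limsup_{\eta\to0}E_\eta^{(N)}/\eta^2$ is strictly smaller than the limit in (a). In particular, $E_\eta^{\rm ME}>E_\eta^{\rm CQ}$ for all sufficiently small $\eta$.*

*(c) For every fixed $\eta\in(0,1]$, $E_\eta^{\rm ME}/E_\eta^{\rm CQ}\to1$ as $\epsilon\to0$.*

By part (c), the improvement does not affect the leading terms in (2). For other hypotheses and larger $\epsilon$, it can be arbitrarily large.

**Theorem 4.** *Consider one biased attribute among $d\ge2$, and let $\epsilon>0$. With $a:=1/(e^{\epsilon/2}-1)$ and $E\in\{A,S\}$,*
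$$\liminf_{\eta\to0}\frac{E_\eta^{\rm ME}}{E_\eta^{\rm CQ}}\ge\frac{d-1}{2\epsilon(1+a+da^2)}.$$
*The right-hand side tends to $(e^{\epsilon/2}-1)^2/(2\epsilon)$ as $d\to\infty$.*

At $\epsilon=8$, this limit exceeds $179$.

## V. Protocol Constructions and Analysis

### A. Filtering a Real QLDP Channel

**Lemma 1.** *Let $R$ be a real $\epsilon$-QLDP channel. Let $B$ be a random imaginary Hermitian matrix with $\|B\|\le1$, and put $\Theta:=\mathbb E(I+B)^{\otimes N}$. There is an $N$-user protocol from whose output the server can recover*
$$\Theta^{1/2}(R_{x_1}\otimes\cdots\otimes R_{x_N})\Theta^{1/2}.$$

*Proof.* By Carathéodory's theorem, we may assume that $B$ takes finitely many values $B_c$, with probabilities $p_c$. The users share $\sum_c\sqrt{p_c}\,|c\rangle^{\otimes N}$. On input $x$, a user applies to their share the map
$$\mathcal N_x(\xi):=K(\xi\otimes R_x)K^\dagger,\qquad K:=\sum_c|c\rangle\langle c|\otimes\sqrt{I+B_c}.$$
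Since $B_c$ is antisymmetric and $R_x$ is symmetric, $\operatorname{Tr}B_cR_x=0$. Thus $\mathcal N_x$ preserves the trace.

The user then teleports the output to the server. If $\Psi_y$ are the generalized Bell projections, the user's overall POVM is $(\mathcal N_x^\dagger\otimes\mathrm{id})(\Psi_y)$. It satisfies (7) because $\lambda\mathcal N_{x'}-\mathcal N_x$ is completely positive.

The server obtains $V(\bigotimes_iR_{x_i})V^\dagger$, where
$$V=\sum_c\sqrt{p_c}\,|c\rangle^{\otimes N}\otimes\big(\sqrt{I+B_c}\big)^{\otimes N}.$$
Since $V^\dagger V=\Theta$, the polar decomposition of $V$ gives the claim. ∎

### B. Improvement by Two Users

In this subsection, $\rho$ and $\sigma$ are real positive definite states with $\lambda^{-1}\sigma\le\rho\le\lambda\sigma$.

Let $B$ be as in Lemma 1 and let $0<\delta\le1$. Applying that lemma to $\pm\sqrt\delta B$, with a uniformly random sign and $N=2$, gives
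$$\Theta=I+\delta\,\mathbb E[B\otimes B].$$
When $B$ is deterministic, the state shared by the two users is one Bell pair.

Write $\tilde\rho:=\Theta^{1/2}\rho^{\otimes2}\Theta^{1/2}$, and define $\tilde\sigma$ likewise. For $0<s\le1$, set
$$Z:=\sigma^{(1-s)/2}\rho^s\sigma^{(1-s)/2},\qquad b(t):=\operatorname{Tr}B\sigma^{it}Z\sigma^{-it},\qquad\mathcal G_s(B):=\int_{\mathbb R}w_s(t)\,b(t)^2\,dt,$$
where
$$w_s(t):=\frac{\sin\pi s}{\cosh2\pi t+\cos\pi s}\quad(s<1),\qquad w_1(t):=\frac{\pi}{\cosh2\pi t-1}.$$
The function $b$ is real and vanishes at $0$, so $0\le\mathcal G_s(B)<\infty$.

**Lemma 2.** *For $0<s<1$,*
$$F_s(\tilde\rho,\tilde\sigma)\le F_s(\rho,\sigma)^2-\delta\,\mathbb E\,\mathcal G_s(B)+2\lambda^2\delta^2,\tag{8}$$
$$D(\tilde\rho\|\tilde\sigma)\ge2D(\rho\|\sigma)+\delta\,\mathbb E\,\mathcal G_1(B)-4\lambda^2\delta^2.\tag{9}$$

*Proof.* Let $M=\mathbb E[B\otimes B]$, $\rho_2=\rho^{\otimes2}$, and $\sigma_2=\sigma^{\otimes2}$. On $[-1,1]$ we have $|\sqrt{1+u}-1|\le|u|$ and $|\sqrt{1+u}-1-u/2|\le u^2/2$. Therefore
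$$\big\|\tilde\rho-\rho_2-\tfrac\delta2\{M,\rho_2\}\big\|_1\le2\delta^2,\tag{10}$$
and the same holds for $\sigma$.

By Lieb's theorem [18], $F_s$ is jointly concave, so it lies below its tangent plane at $(\rho_2,\sigma_2)$. Work in an eigenbasis of $\sigma_2$, with eigenvalues $q_j$. The gradient in the second argument is
$$G_{jk}=(\rho_2^s)_{jk}\,\frac{q_j^{1-s}-q_k^{1-s}}{q_j-q_k}.$$
Operator monotonicity shows that the divided differences form a positive semidefinite matrix and that $\rho_2^s\le\lambda^{2s}\sigma_2^s$. Hence $0\le G\le(1-s)\lambda^2I$. The gradient in the first argument similarly lies between $0$ and $s\lambda^2I$. The remainders in (10) therefore contribute at most $2\lambda^2\delta^2$.

For the first-order term, we use the identity
$$\coth\tfrac\omega2\,\sinh\tfrac{(1-s)\omega}2=\cosh\tfrac{(1-s)\omega}2-\frac{\sinh(s\omega/2)}{\sinh(\omega/2)},$$
together with the Fourier integral
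$$\frac{\sinh(s\omega/2)}{\sinh(\omega/2)}=\int w_s(t)e^{i\omega t}\,dt.$$
Applied entrywise with $\omega=\log(q_j/q_k)$, these give
$$\tfrac12\{\sigma_2,G\}=\tfrac12\{\sigma_2^{1-s},\rho_2^s\}-\int w_s(t)\,(\sigma^{it}Z\sigma^{-it})^{\otimes2}\,dt.$$
Consequently,
$$\tfrac12\operatorname{Tr}\big[(B\otimes B)\{\sigma_2,G\}\big]=\operatorname{Re}\big[(\operatorname{Tr}B\rho^s\sigma^{1-s})^2\big]-\mathcal G_s(B)\le-\mathcal G_s(B).$$
The inequality holds because $\operatorname{Tr}B\rho^s\sigma^{1-s}$ is purely imaginary. Exchanging $(\rho,s)$ with $(\sigma,1-s)$ shows that the other first-order term is also nonpositive. This proves (8).

The relative entropy is jointly convex, so it lies above its tangent plane. On states, its gradients are $H_2=\log\rho_2-\log\sigma_2$ and $-G$, where now
$$G_{jk}=(\rho_2)_{jk}\,\frac{\log q_j-\log q_k}{q_j-q_k}.$$
As before, $\|H_2\|\le2\epsilon\le\lambda^2$ and $0\le G\le\lambda^2I$, so the remainders contribute at most $4\lambda^2\delta^2$.

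The first-order term from $H_2$ vanishes, because $H_2$ is a sum of one-copy operators and $\operatorname{Tr}B\rho=0$. For the other term, the formula
$$\tfrac\omega2\coth\tfrac\omega2=1+\int w_1(t)(1-\cos\omega t)\,dt$$
and $b(0)=0$ give $\frac12\operatorname{Tr}[(B\otimes B)\{\sigma_2,G\}]=-\mathcal G_1(B)$. This proves (9). ∎

The supremum defining $E^{\rm CQ}$ need not be attained, so the gain must be bounded independently of the dimension. The next two lemmas provide this. They are proved in Appendix A.

**Lemma 3.** *Suppose that $\|[\log\sigma,\rho]\|_1\ge\kappa>0$, and that $s=1$ or $s\in[s_0,1-s_0]$ with $s_0>0$. Then some imaginary Hermitian contraction $B$ satisfies $\mathcal G_s(B)\ge c$, where $c>0$ depends only on $\epsilon,\kappa,s_0$.*

**Lemma 4.** *Let $p$ and $q$ be the outcome distributions when $H=\log\rho-\log\sigma$ is measured on $\rho$ and on $\sigma$. Put*
$$\vartheta(\kappa):=2\epsilon\lambda\int_0^1(\kappa/\epsilon)^u\,du,$$
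*which tends to zero with $\kappa$. If $\|[\log\sigma,\rho]\|_1\le\kappa$, then $D(p\|q)\ge D(\rho\|\sigma)-\vartheta(\kappa)$. If also $\|[\log\rho,\sigma]\|_1\le\kappa$, then $F_s(p,q)\le F_s(\rho,\sigma)+\vartheta(\kappa)$ for all $s\in[0,1]$.*

*Proof of Theorem 1.* (a) Take $Q$ real. For each compared pair, let $s=1$ if $E=A$, and let $s\in(0,1)$ be its Chernoff parameter if $E=S$. Lemma 3 gives a matrix with $\mathcal G_s>0$ for that pair. Let $B$ be uniformly distributed over these matrices. Since $\mathcal G_s$ is never negative, $\mathbb E\,\mathcal G_s(B)>0$ for every pair. By Lemma 2, a small $\delta$ improves all pairs at once.

(b) Take real channels whose exponents tend to $E^{\rm CQ}>E^{\rm C}$, and let $\rho,\sigma$ be their two output states. Measuring the output of a QLDP channel gives an LDP channel. Lemma 4 therefore keeps a commutator bounded away from zero along the sequence. For $E=A$, it is $\|[\log\sigma,\rho]\|_1$. For $E=S$, we may exchange $\rho$ and $\sigma$ so that the same is true.

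Operator monotonicity gives
$$F_s(\rho,\sigma)\ge\lambda^{-\min(s,1-s)}.\tag{11}$$
Thus, for $E=S$, the Chernoff parameters stay away from $0$ and $1$.

Lemmas 2 and 3, with a fixed small $\delta$ and a deterministic $B$, now increase the exponent per user by an amount bounded away from zero. Hence $E^{(2)}>E^{\rm CQ}$. The last assertion follows from this if $E^{\rm CQ}>E^{\rm C}$, and is immediate if $E^{\rm CQ}=E^{\rm C}$. ∎

**Example 1 (One qubit and one bit per user).** For $v=3$, the protocol of [7] uses three coplanar Bloch vectors. In a suitable basis, its POVM is $\{R_x,\sigma_2R_x\sigma_2\}$, where $R_x$ is real and $\sigma_2$ is the imaginary Pauli matrix.

Replace two user–server Bell pairs by a purification of $\frac14(I+\delta\,\sigma_2\otimes\sigma_2)$, with the purifying system held by the server. Since $\sigma_2$ on either qubit commutes with this state, the server can correct for the two outcomes and obtain the filtered state of Lemma 1. Every imaginary Hermitian qubit matrix is a multiple of $\sigma_2$, so the proof of Theorem 1(a) applies. For every $\eta$ and $\epsilon$, a small $\delta$ increases the symmetric exponent of this protocol, with the users' measurements unchanged.

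### C. Point Masses

With more than two hypotheses, some pairs may commute, and Lemma 2 does not improve them. We show that these pairs form a forest and improve them by randomized response. Limits over unbounded dimensions are handled by the following standard construction.

**Lemma 5.** *Consider a sequence of states $\tau$ and uniformly bounded Hermitian matrices $X_1,\dots,X_v$ with $\|[X_h,\tau]\|_1\to0$. Along a subsequence, $\operatorname{Tr}\tau p(X)\to\operatorname{tr}p(X^\infty)$ for every noncommutative polynomial $p$. Here the $X_h^\infty$ are self-adjoint elements of a von Neumann algebra with a faithful tracial state $\operatorname{tr}$. Any inequality $p(X)\ge-o(1)I$ gives $p(X^\infty)\ge0$.*

*Proof.* Choose a subsequence along which all moments converge. The limit is a tracial state on the polynomial algebra, and its GNS representation has the stated properties. ∎

The hypothesis holds whenever $\|[X_h,\tau^{1/2}]\|_2\to0$, since $\|[X,\tau]\|_1\le2\|[X,\tau^{1/2}]\|_2$.

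*Proof of Theorem 2.* Fix $\epsilon$, and take real channels with $S_1(Q)\to S_1^{\rm CQ}=:-\log f$. Pass to a subsequence on which, for each pair $e=\{h,k\}$, the quantity
$$\kappa_e:=\|[\log Q_h,Q_k]\|_1+\|[\log Q_k,Q_h]\|_1$$
converges. Let $\mathcal C_\epsilon$ be the graph on $[v]$ whose edges are the pairs with limit zero.

*Step 1: if $\mathcal C_\epsilon$ is bipartite, then $S_1^{(2)}>S_1^{\rm CQ}$.*

The functions $s\mapsto F_s(Q_h,Q_k)$ are analytic and bounded by $1$ on $0<\operatorname{Re}s<1$. By Montel's theorem, we may assume that they converge locally uniformly to analytic functions $F_e$. By (11), each $F_e$ has a minimizer $s_e\in(0,1)$, and $F_e(s_e)\le f$.

Binary randomized response has $F_s=r(s):=(\lambda^s+\lambda^{1-s})/(\lambda+1)$. On two fixed inputs $h,k$, any private POVM can be implemented by first applying randomized response. One then measures $(\lambda\Lambda_{y|h}-\Lambda_{y|k})/(\lambda-1)$, or the same with $h$ and $k$ exchanged. The same decomposition applies to CQ channels. Thus $F_e\ge r$, and every two-user protocol has $F_s\ge r(s)^2$.

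Since $v\ge3$, some pair lies outside $\mathcal C_\epsilon$. Improving that pair by Lemmas 2 and 3 shows that $\min r=r(1/2)<f$. It follows that $r(s_e)<f$ for every $e$. Otherwise $F_e-r$ would have a zero minimum at $s_e$, which gives $r'(s_e)=F_e'(s_e)=0$ and hence $s_e=1/2$.

Now use a shared coin known to the server. With probability $1-\delta^{3/2}$, the two users run the filtered protocol, with $B$ uniform over the matrices that Lemma 3 provides for the pairs outside $\mathcal C_\epsilon$. Otherwise, each user reports by randomized response the side of the bipartition containing their input.

The quantity $F_{s_e}$ is averaged over the coin. For some $c>0$ and all small $\delta$, its upper limit along the sequence is at most
$$f^2-c\delta+O(\delta^{3/2})\quad(e\notin\mathcal C_\epsilon),\qquad f^2-c\delta^{3/2}+O(\delta^2)\quad(e\in\mathcal C_\epsilon).$$
Both are smaller than $f^2$ for small $\delta$.

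*Step 2: for small $\epsilon$, the graph $\mathcal C_\epsilon$ has no cycle.*

Suppose that it contains the cycle $1,2,\dots,m$ along a sequence $\epsilon\to0$. By (2), we can choose channels with $S_1(Q)\sim\epsilon^2/8$ and with $\kappa_e=o(\epsilon^2)$ on the cycle. Write
$$\tau=Q_1,\qquad Q_h=\tau^{1/2}(I+\epsilon X_h)\tau^{1/2},\qquad U_{hk}=\frac{\log Q_h-\log Q_k}{\epsilon}.$$
Then $X_1=0$, $\|X_h-X_k\|\le1+o(1)$, and $\|U_{hk}\|\le1$.

Let $X=X_h-X_k$ with $h\ne k$. By (5), $\mathcal B_\tau(\tau^{1/2}X\tau^{1/2})\ge1-o(1)$. Hence (6) gives $\operatorname{Tr}\tau X^2\to1$ and $\|[X,\tau^{1/2}]\|_2\to0$. By (3),
$$\operatorname{Tr}\tau^{1/2}X\tau^{1/2}U_{hk}=\frac{D(Q_h\|Q_k)+D(Q_k\|Q_h)}{\epsilon^2}\ge1-o(1),$$
so $\|U_{hk}\tau^{1/2}-\tau^{1/2}X\|_2\to0$.

Take indices modulo $m$. Since $\sum_jU_{j+1,j}=0$, we have, in trace norm,
$$\frac1\epsilon\sum_j[U_{j+1,j},Q_j]=\sum_j[U_{j+1,j},\tau^{1/2}X_j\tau^{1/2}]=\tau^{1/2}Y\tau^{1/2}+o(1),$$
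where $Y=\sum_{j=2}^{m-1}[X_{j+1},X_j]$. The left-hand side is $o(1)$ by the choice of channels.

In the limit of Lemma 5, therefore, $Y=0$ and $(X_h-X_k)^2=I$ for $h\ne k$. The latter relations say that $\{X_h,X_k\}=(1+\delta_{h,k})I$ for $h,k\ge2$. The matrix $(1+\delta_{h,k})$ is invertible, so some linear combination $X'$ of these operators satisfies $\{X',X_j\}=\delta_{j,2}I$ for all $j\ge2$. Then $[Y,X']=2X_3\ne0$, a contradiction. ∎

### D. Weak Signals

Large groups can do more than pairs. The next lemma shows that, for weak signals, it suffices to impose privacy on first and second moments.

**Lemma 6.** *Let $P^{\eta,h}=P^0+\eta\Delta_h$ be a finite family, with $P^0$ of full support. Let $g_x\in\mathbb R^d$ have mean zero under $P^0$, and let real symmetric matrices $\Sigma_x$ satisfy*
$$\lambda\Sigma_{x'}-\Sigma_x\ge\beta(g_x-g_{x'})(g_x-g_{x'})^T\qquad(x\ne x').\tag{12}$$
*Assume that $\bar M=\sum_xP^0(x)(g_xg_x^T+\Sigma_x)$ is invertible. Put $\mu_h=\sum_x\Delta_h(x)g_x$ and $J_{hk}=\mu_h^T\bar M^{-1}\mu_k$. Then*
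$$\liminf_{\eta\to0}\frac{A_\eta^{\rm ME}}{\eta^2}\ge\frac12\min_hJ_{hh},\qquad\liminf_{\eta\to0}\frac{S_\eta^{\rm ME}}{\eta^2}\ge\frac18\min_{h\ne k}(J_{hh}+J_{kk}-2J_{hk}).$$

For the converse, we may give the server a purification of the shared state.

**Lemma 7.** *Fix $P^0$ and an $N$-user protocol with a pure shared state. There are a state $\tau$ on $N$ systems, with marginals $\tau_i$, and operators $T^i_x=I+D^i_x$ on the $i$th system, with the following properties.*

1. *$T^i_{P^0}=I$ and $0\le T^i_x\le\lambda T^i_{x'}$.*
2. *$\operatorname{Tr}\tau D^i_xD^j_{x'}=0$ for $i\ne j$.*
3. *Up to a fixed isometry and transposition, $\omega_P=\tau^{1/2}(\bigotimes_iT^i_P)\tau^{1/2}$.*
4. *If $T^i_P,T^i_{P'}\ge\varrho I$ for all $i$, then $D(\omega_{P'}\|\omega_P)\le\frac1{2\varrho}\sum_i\operatorname{Tr}\tau_i(T^i_{P'}-T^i_P)^2$.*

For smoothed point masses, the two bounds meet.

**Lemma 8.** *Let $v\ge3$ and $d=v-1$. Let $g_1,\dots,g_v\in\mathbb R^d$ be unit vectors with pairwise inner products $-1/d$.*

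*(a) Over the solutions of (12) of the form $\Sigma_x=a_1I+a_2g_xg_x^T$, the infimum of $da_1+a_2$ is $W_v$.*

*(b) There are real numbers $\gamma_1,\gamma_2$ with $\gamma_1\gamma_2(\lambda\gamma_1+\gamma_2)\ne0$ and the following property. Given self-adjoint $D_1,\dots,D_v$ with sum zero, put*
$$Y_{xx'}=(\lambda-1)I+\lambda D_{x'}-D_x,\qquad L_{xx'}=I+\gamma_1D_x+\gamma_2D_{x'}.$$
*Then*
$$\frac1{v(v-1)}\sum_{x\ne x'}L_{xx'}Y_{xx'}L_{xx'}=(\lambda-1)\Big(I-\frac1{v\chi_v}\sum_xD_x^2\Big).\tag{13}$$

Lemmas 6–8 are proved in Appendices B–D.

*Proof of Theorem 3.* Apply Lemma 6 to the matrices of Lemma 8(a). Here $\mu_h=g_h$ and $\bar M=(1+da_1+a_2)I/d$, so $J_{hk}$ can be made arbitrarily close to $\chi_v\,g_h\cdot g_k$. This gives the lower bounds in (a).

For the upper bounds, use Lemma 7 with $\varrho=\max(1-\eta,e^{-\epsilon})$. Privacy says that $Y_{xx'}\ge0$, so (13) gives $\frac1v\sum_x(D^i_x)^2\le\chi_vI$. Also, the average of $(D^i_h-D^i_k)^2$ over $h\ne k$ is $\frac2{v-1}\sum_x(D^i_x)^2$.

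Bound the minima in (1) by averages. For $S$, apply (4) with $\xi$ the output under $(P^{\eta,h}+P^{\eta,k})/2$. We obtain
$$A_\eta^{\rm ME}\le\frac{\eta^2\chi_v}{2\varrho},\qquad S_\eta^{\rm ME}\le\frac{\eta^2v\chi_v}{4(v-1)\varrho}.\tag{14}$$
This proves (a). As $\epsilon\to0$, we have $c_v\to1$ and $\chi_v\sim(v-1)\epsilon^2/(2v)$. Comparing (14) with (2) proves (c).

For (b), fix $N$ and put $\tilde D_h=\sum_iD^i_h$. By Lemma 7,
$$\omega_{P^{\eta,h}}=\tau^{1/2}\big(I+\eta\tilde D_h+O(\eta^2)\big)\tau^{1/2},$$
where the error is in operator norm and is uniform over $N$-user protocols. By (5) and (6),
$$\frac{A_\eta(\Gamma)}N\le\frac{\eta^2}2\chi(\Gamma)+O(\eta^3),\qquad\frac{S_\eta(\Gamma)}N\le\frac{v\eta^2}{4(v-1)}\chi(\Gamma)+O(\eta^3),$$
where
$$\chi(\Gamma)=\frac1{Nv}\sum_h\Big(\sum_i\operatorname{Tr}\tau_i(D^i_h)^2-\tfrac12\|[\tilde D_h,\tau^{1/2}]\|_2^2\Big)\le\chi_v.$$
It remains to exclude a sequence of protocols with $\chi(\Gamma)\to\chi_v$.

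Along such a sequence, $\frac1v\sum_h\operatorname{Tr}\tau_1(D^1_h)^2\to\chi_v$ and $\|[\tilde D_h,\tau]\|_1\to0$. Taking a partial trace gives $\|[D^1_h,\tau_1]\|_1\to0$. Apply Lemma 5 to the first user.

In the limit, the right-hand side of (13) has trace zero. Since $Y_{xx'}\ge0$ and the trace is faithful, $Y_{xx'}L_{xx'}=0$ for all $x\ne x'$. Taking adjoints gives
$$0=[Y_{xx'},L_{xx'}]=(\lambda\gamma_1+\gamma_2)[D_{x'},D_x].$$
The operators $T_x$ therefore commute. Let $(t_x)$ be a point of their joint spectrum. Its coordinates are at least $1/\lambda$ and have mean $1$.

Label any three coordinates so that $t_1\ge t_2\ge t_3$. At this point $Y_{21},Y_{31},Y_{32}$ are positive, so $L_{21}=L_{31}=L_{32}=0$. As $\gamma_1\gamma_2\ne0$, this forces $t_1=t_2=t_3$. Hence every $t_x$ equals $1$. But then $L_{21}=1$, a contradiction. ∎

### E. Size of the Improvement

*Proof of Theorem 4.* Take $g_x=x/\sqrt d$ and $\Sigma_x=a^2I+ag_xg_x^T$. For a unit vector $u$, let $z=u\cdot g_x$ and $z'=u\cdot g_{x'}$. Since $z^2\le1$ and $(\lambda-1)a=\sqrt\lambda+1$,
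$$u^T(\lambda\Sigma_{x'}-\Sigma_x)u\ge a\big(\sqrt\lambda\,z^2+\lambda z'^2\big)\ge\beta(z-z')^2.$$
The last step is the Cauchy–Schwarz inequality. Thus Lemma 6 applies with $J=I/(1+a+da^2)$.

For CQ channels, we use the information bound behind [21, 22]. Let $X$ be uniform, let $O$ be the output system, and put $\dot Q_h=\mathbb E[X_hQ_X]$. Independence of the coordinates and privacy give
$$\sum_hI(X_h;O)\le I(X;O)\le\epsilon.$$
Conditioned on $X_h=\pm1$, the output is $Q_{P^0}\pm\dot Q_h$. By (3) and convexity of $\mathcal B$, we have $I(X_h;O)\ge\frac12\mathcal B_{Q_{P^0}}(\dot Q_h)$. Averaging (5) over hypotheses, or over pairs of hypotheses, gives for $\eta<1$
$$A_\eta^{\rm CQ}\le\frac{\eta^2\epsilon}{(1-\eta)d},\qquad S_\eta^{\rm CQ}\le\frac{\eta^2\epsilon}{2(1-\eta)(d-1)}.$$
Dividing the bounds of Lemma 6 by these proves the theorem. ∎

**Example 2 (A binary problem at every privacy level).** Test $P^\eta(x)=(1+\eta x)/3$ against the uniform distribution on $\{-1,0,1\}$. The choice
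$$g_x=x,\qquad\Sigma_{\pm1}=\frac{4\lambda}{(\lambda-1)^2},\qquad\Sigma_0=\frac{\lambda+3}{(\lambda-1)^2}$$
satisfies (12) and gives
$$J=\frac{4(\lambda-1)^2}{3(2\lambda^2+5\lambda+5)}.$$

For a classical channel with output $Y$, the corresponding coefficient is $\mathbb E[\mathbb E[X|Y]^2]$, with $X$ uniform. The expansion in $\eta$ is uniform over channels. By convexity, it suffices to consider posteriors proportional to nonconstant vectors in $\{1,\lambda\}^3$, as in [2]. Up to reflection there are four types. Keep only the constraint that the mean posterior mass at $0$ is $1/3$. An optimum then uses two types, and comparing the four feasible pairs bounds the coefficient by
$$\max\Big\{\frac{(\lambda-1)^2}{(\lambda+2)(2\lambda+1)},\ \frac{2(\lambda-1)^2}{3(\lambda+2)^2}\Big\}.$$
This is smaller than $J$ for every $\lambda>1$. Hence $E^{\rm ME}>E^{\rm C}$ for small $\eta$, and Theorem 1(b) gives $E^{\rm ME}>E^{\rm CQ}$.

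## VI. Conclusion

The equivalence between MLDP protocols and QLDP channels proved in [7] fails once users may be entangled with each other. For binary tests, it fails whenever there is any quantum advantage. For smoothed point masses with $v\ge3$, it fails for both exponents at weak signal, and for the symmetric exponent at $\eta=1$ and high privacy.

We have not settled the remaining parameters of that family. For the symmetric exponent, Theorem 1(a) improves on the Radon–Hurwitz mechanisms everywhere, but does not by itself compare with the supremum over all channels. For the asymmetric exponent, those mechanisms produce commuting pairs, so the two-user argument does not apply. It also remains open to find a formula for $E^{\rm ME}$ at fixed signal strength, and to determine how large the groups must be for the gain in Theorem 4.

## Appendix A: Proofs of Lemmas 3 and 4

### 1. Proof of Lemma 3

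For $0\le X\le\lambda\sigma$, write
$$X_t:=\sigma^{it}X\sigma^{-it}=\sigma^{1/2+it}\,T\,\sigma^{1/2-it},\qquad\|T\|\le\lambda.$$
Hölder's inequality gives $\|X_t\|_1\le\lambda$ for $|\operatorname{Im}t|\le1/2$. By Cauchy's estimates, $\|X_t'\|_1\le2\lambda$ and $\|X_t''\|_1\le8\lambda$ for real $t$. These bounds apply to both $\rho$ and $Z$.

In particular, $t_0:=\kappa/(8\lambda)\le1/4$, and Taylor's theorem gives
$$\|\rho_{t_0}-\rho\|_1\ge\kappa t_0-4\lambda t_0^2=\frac{\kappa^2}{16\lambda}.$$

We next bound $\zeta:=\|Z_{t_0}-Z\|_1$ from below. If $s=1$, then $Z=\rho$ and this is done. If $s<1$, write $\rho^{1-s}=\sigma^{(1-s)/2}T'\sigma^{(1-s)/2}$ with $\|T'\|\le\lambda$. Then
$$\lambda\zeta\ge\operatorname{Tr}T'(Z-Z_{t_0})=1-F_s(\rho_{t_0},\rho)\ge2s_0\big(1-F_{1/2}(\rho_{t_0},\rho)\big)\ge\frac{s_0}4\|\rho_{t_0}-\rho\|_1^2.$$
Here we used the concavity of $s\mapsto1-F_s$ and the bound $\|\rho-\rho'\|_1\le2\|\sqrt\rho-\sqrt{\rho'}\|_2$. In both cases, $\zeta$ has a positive lower bound depending only on $\epsilon,\kappa,s_0$.

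Since $Z_{-t}=\overline{Z_t}$, the Hermitian matrix $Z_{t_0/2}-Z_{-t_0/2}$ is imaginary. Its trace norm is $\zeta$. Let $B$ be its sign, with $\operatorname{sign}0=0$, which is also imaginary.

Then $b$ is odd, $b(t_0/2)=\zeta/2$, and $|b'|\le2\lambda$. Hence $b\ge\zeta/4$ on a subinterval of $[-1,1]$ of length $\zeta/(4\lambda)$. On $[-1,1]$, the weight $w_s$ has a positive lower bound depending only on $s_0$. ∎

### 2. Proof of Lemma 4

We use the Birman–Koplienko–Solomyak inequality [20]: for positive matrices and $0<u\le1$,
$$\|X^u-Y^u\|_{1/u}\le\|X-Y\|_1^u.$$

We have $\|H\|\le\epsilon$ and $\|[H,\rho]\|_1\le\kappa$. Put $X=H/(2\epsilon)$ and $U=X+i\sqrt{I-X^2}$. Then $U$ is unitary and $H=\epsilon(U+U^\dagger)$. The power series of the square root gives $\|[U,\rho]\|_1\le\kappa/\epsilon$. Applying the inequality above to $U\rho U^\dagger$ and $\rho$ yields
$$\|[\rho^u,H]\|_{1/u}\le2\epsilon(\kappa/\epsilon)^u.$$

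For $0\le u\le s$,
$$\frac d{du}\operatorname{Tr}\rho^u\sigma^{1-u}e^{(s-u)H}=\operatorname{Tr}[\rho^u,H]\,\sigma^{1-u}e^{(s-u)H}.$$
Integration and Hölder's inequality give $|\operatorname{Tr}\sigma e^{sH}-F_s(\rho,\sigma)|\le\vartheta(\kappa)$. With $s=1$, the Donsker–Varadhan inequality gives
$$D(p\|q)\ge\operatorname{Tr}\rho H-\log\operatorname{Tr}\sigma e^H\ge D(\rho\|\sigma)-\vartheta(\kappa).$$

Under the second hypothesis, the same argument gives $|\operatorname{Tr}\rho e^{-(1-s)H}-F_s(\rho,\sigma)|\le\vartheta(\kappa)$. By the arithmetic–geometric mean inequality,
$$F_s(p,q)\le s\operatorname{Tr}\rho e^{-(1-s)H}+(1-s)\operatorname{Tr}\sigma e^{sH}\le F_s(\rho,\sigma)+\vartheta(\kappa).\qquad∎$$

## Appendix B: Proof of Lemma 6

*The channel.* Put $M_x=g_xg_x^T+\Sigma_x$. Taking a Schur complement shows that (12) is equivalent to
$$\begin{pmatrix}1&g_x^T\\g_x&M_x\end{pmatrix}\le\lambda\begin{pmatrix}1&g_{x'}^T\\g_{x'}&M_{x'}\end{pmatrix}.$$
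Using this in both directions shows that these matrices are positive semidefinite.

Let $m_*=\beta\max_x\operatorname{Tr}M_x$, so that $m_*-\operatorname{Tr}M_x\in[m_*/\lambda,m_*]$. For $\theta>0$,
$$R_x=\frac1{1+\theta^2m_*}\begin{pmatrix}1+\theta^2(m_*-\operatorname{Tr}M_x)&\theta g_x^T\\\theta g_x&\theta^2M_x\end{pmatrix}$$
is therefore a real $\epsilon$-QLDP channel.

Write $R_0=R_{P^0}$, $\dot R_h=R_{\Delta_h}$, and $J'_{hk}=\operatorname{Tr}\dot R_hR_0^{-1}\dot R_k$. Block multiplication gives $J'=J+O(\theta^2)$. It suffices to prove the lemma with $J'$ in place of $J$, for fixed $\theta$.

*The filter.* For a real vector $c$ indexed by the hypotheses, put $\dot R(c)=\sum_hc_h\dot R_h$ and $X(c)=\dot R(c)R_0^{-1}$. For small $c$, define
$$B_c=i\big(X(c)-X(c)^T\big),\qquad K(c)=e^{i(X(c)+X(c)^T)/2}\sqrt{I+B_c}.$$
Then $K^\dagger K=I+B_c$, $K(c)=I+iX(c)+O(|c|^2)$, and $\overline{K(c)}=K(-c)$.

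Let $\alpha$ be a fixed smooth real bump function, rescaled to have support radius $r=N^{-1/3}$ and unit $L^2$ norm. For large $N$, apply Lemma 1 with $c$ distributed according to $\alpha^2$.

The map $V:\psi\mapsto\alpha(c)K(c)^{\otimes N}\psi$ takes values in vector-valued $L^2$ functions of $c$ and satisfies $V^\dagger V=\Theta$. The server's state is thus isometric to $VR_P^{\otimes N}V^\dagger$. The server measures the momentum $\hat p=-i\nabla_c$ in this representation.

*The moments.* Fix a real direction $u$, and write $\partial=u\cdot\nabla_c$. For every real state $R$, the matrix $K(c)R^{1/2}$ is a Hilbert–Schmidt unit vector. Hence
$$\phi(c,R):=-i\operatorname{Tr}K^\dagger(\partial K)R$$
is real. Differentiating the purification $\alpha\,(KR^{1/2})^{\otimes N}$ gives
$$\mathbb E[u\cdot\hat p]=N\int\alpha^2\phi,$$
$$\mathbb E\big[(u\cdot\hat p)^2\big]=\int(\partial\alpha)^2+\int\alpha^2\big(N\|(\partial K)R^{1/2}\|_2^2+N(N-1)\phi^2\big).$$

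The identity $\overline{K(c)}=K(-c)$ makes $\phi$ even in $c$. Moreover, $\phi(0,R_0)=\operatorname{Tr}\dot R(u)=0$. Thus $\phi(c,R_0)=O(r^2)$ on the support of $\alpha$, and under $P^0$,
$$\mathbb E\big[(u\cdot\hat p)^2\big]=Nu^TJ'u+O(r^{-2}+Nr+N^2r^4)=N\big(u^TJ'u+o(1)\big).$$
The derivative of the mean in the direction $\dot R(u)$ is also $N(u^TJ'u+o(1))$.

*The exponents.* For fixed $N$, the law of $\hat p$ under $P^{\eta,h}$ has density $1+\eta f_h+O(\eta^2)$ with respect to its law under $P^0$. The coefficient and the error are uniformly bounded, because this is true of the likelihood ratio of the inputs. By the Cauchy–Schwarz inequality and the moment estimates,
$$\mathbb E\Big(\sum_hu_hf_h\Big)^2\ge N\big(u^TJ'u-o(1)\big).$$

The relative entropy of these laws is $\frac12\eta^2\mathbb Ef_h^2+O(\eta^3)$. Taking $s=1/2$, their Chernoff information is at least $\frac18\eta^2\mathbb E(f_h-f_k)^2+O(\eta^3)$. Apply data processing, and let $\eta\to0$ and then $N\to\infty$. ∎

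## Appendix C: Proof of Lemma 7

Fix a reference distribution $P$. By (7), the operators $\Lambda^i_{y|x}$ have a common support for each $i$ and $y$. Inverses are taken on this support. Define
$$V_i=\sum_y|y\rangle|y\rangle\otimes(\Lambda^i_{y|P})^{1/2},\qquad T^i_x=\bigoplus_y(\Lambda^i_{y|P})^{-1/2}\Lambda^i_{y|x}(\Lambda^i_{y|P})^{-1/2}.$$
The first copy of $y$ goes to the server. The operator $T^i_x$ acts on the remaining output, which is the direct sum of the supports.

Let $\Psi$ be the pure state obtained by applying the isometries $V_i$, and let $\tau$ be its marginal on the $N$ remaining outputs. Then $\omega_{P'}$ is the partial trace of $(\bigotimes_iT^i_{P'})\Psi$ over those outputs, and
$$V_i^\dagger T^i_xV_i=I.\tag{15}$$
With $P=P^0$, property 1 is immediate. Property 2 follows from (15), and property 3 from the Schmidt decomposition of $\Psi$.

For property 4, take $P$ as the reference and measure the commuting operators $T^i_{P'}$ on $\Psi$. Let $p(t)$ be the law of the eigenvalues and $\rho_t$ the server's conditional state. Then
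$$\omega_P=\sum_tp(t)\rho_t,\qquad\omega_{P'}=\sum_tp(t)\,t_1\cdots t_N\,\rho_t.$$
Data processing and (15) give
$$D(\omega_{P'}\|\omega_P)\le\sum_i\operatorname{Tr}\tau_iT^i_{P'}\log T^i_{P'}.$$

Let $\xi_i$ be user $i$'s initial marginal, and put $P_u=P+u(P'-P)$. We have the scalar identity
$$t\log t-t+1=\int_0^1\frac{(1-u)(t-1)^2}{1+u(t-1)}\,du.$$
It shows that the $i$th term above equals
$$\int_0^1(1-u)\sum_y\operatorname{Tr}\big[\xi_i\,\Lambda^i_{y|P'-P}\,(\Lambda^i_{y|P_u})^{-1}\Lambda^i_{y|P'-P}\big]\,du.$$
By hypothesis, $(\Lambda^i_{y|P_u})^{-1}\le\varrho^{-1}(\Lambda^i_{y|P^0})^{-1}$. Substituting this and rewriting the result with $P^0$ as the reference gives property 4. ∎

## Appendix D: Proof of Lemma 8

(a) Fix $x\ne x'$. In orthonormal coordinates on the plane of $g_x$ and $g_{x'}$,
$$g_x=(p,q),\qquad g_{x'}=(-p,q),\qquad p=\sqrt{\frac v{2d}},\qquad q=\sqrt{\frac{v-2}{2d}}.$$
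Put $w=g_x-g_{x'}$ and $\Omega=\lambda g_{x'}g_{x'}^T-g_xg_x^T$.

On this plane, (12) says that $(\lambda-1)a_1$ is at least the largest eigenvalue of $\beta ww^T-a_2\Omega$. That eigenvalue is nonnegative, since $u^T\Omega u=0$ for some unit vector $u$. The condition on the orthogonal complement is therefore automatic.

By the minimax theorem,
$$\inf(da_1+a_2)=\max\Big\{\frac{d\beta}{\lambda-1}\,w^T\xi w\ :\ \operatorname{Tr}\xi\Omega=\frac{\lambda-1}d\Big\},$$
where $\xi$ ranges over real $2\times2$ density matrices. Write
$$\xi=\frac12\begin{pmatrix}1+c&c'\\c'&1-c\end{pmatrix},\qquad c^2+c'^2\le1.$$
The objective is $\lambda v(1+c)/(\lambda-1)^2$, and the constraint is
$$(v-3+c)\tanh(\epsilon/2)=c'\sqrt{v(v-2)}.$$
The maximum is attained at $c=c_v$ and $c'=\sqrt{1-c_v^2}$, and equals $W_v$.

(b) The maximizer is $\xi=uu^T$, where the unit vector $u$ has positive coordinates. Thus $u=\alpha_1g_x+\alpha_2g_{x'}$ with $\alpha_1>|\alpha_2|$. Put
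$$z=u\cdot g_x=\alpha_1-\alpha_2/d,\qquad z'=u\cdot g_{x'}=\alpha_2-\alpha_1/d.$$
The constraint and the optimal value become
$$\lambda(dz'^2-1)=dz^2-1,\qquad W_v=\frac{d\lambda(z-z')^2}{(\lambda-1)^2}.\tag{16}$$
If $\alpha_2=0$, then $z=1$ and $z'=-1/d$, contrary to (16). So $\alpha_2\ne0$.

Let $\gamma=(z-\lambda z')/(\lambda-1)$. The identity
$$(z-\lambda z')^2=\lambda(z-z')^2+(\lambda-1)(\lambda z'^2-z^2)$$
and (16) give $\gamma^2=(1+W_v)/d=1/\chi_v$. Set $\gamma_j=\gamma\alpha_j$. Then $\gamma_1\gamma_2(\lambda\gamma_1+\gamma_2)\ne0$.

Let $\mathbb E$ denote the average over $x\ne x'$, and put $\overline{D^j}=\frac1v\sum_xD_x^j$. If a monomial of degree $j\in\{2,3\}$ contains both $D_x$ and $D_{x'}$, one of them occurs exactly once. Summing over its index shows that the monomial has average $-\overline{D^j}/d$.

For $X=\alpha_1D_x+\alpha_2D_{x'}$, this and $|u|=1$ give
$$\mathbb EX=0,\qquad\mathbb EX^2=\overline{D^2},\qquad\mathbb E[XD_x]=z\overline{D^2},\qquad\mathbb E[XD_xX]=\frac{dz^2-1}{d-1}\overline{D^3}.$$
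The last two formulas also hold with $D_{x'}$ and $z'$ in place of $D_x$ and $z$.

Now expand $\mathbb E[(I+\gamma X)Y_{xx'}(I+\gamma X)]$. The cubic terms cancel by (16). What remains is
$$(\lambda-1)I+\big[(\lambda-1)\gamma^2+2\gamma(\lambda z'-z)\big]\overline{D^2}=(\lambda-1)\big(I-\gamma^2\overline{D^2}\big),$$
which is (13). ∎
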